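# Randomized Symplectic Model Order Reduction without Oversampling: Shuffled Fourier Sketches of Large Snapshot Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized complex SVD (rcSVD) builds a symplectic basis of size $2k$ from a subsampled randomized Fourier transform (SRFT) with $l=k+p$ columns. Its worst-case analysis requires $l\gtrsim k\log k$, although $p=5$ works in experiments. We prove that no oversampling is needed if the $n$ snapshots are put in random order. We assume that $l\le n^{1-\gamma}$ for a fixed $\gamma>0$, and that $n$ exceeds a threshold depending on $\gamma$ and the failure probability $\delta$.

For every fixed $k$-dimensional subspace and every $p\ge0$, the smallest singular value of the sketch is then at least $c(p+1)/l$, the same order as for a Gaussian sketch. Consequently, for every snapshot matrix, $O(\varepsilon^{-1}\log(2k/\varepsilon))$ power iterations bring the projection error within a factor $1+\varepsilon$ of the best ortho-symplectic basis, even for $p=0$. The constants depend only on $\gamma$ and $\delta$ and are not explicit. Both results are false without the random order.

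## 1 Introduction

Model order reduction (MOR) replaces a large dynamical system by a small one, usually by projecting onto a basis computed from snapshots. For Hamiltonian systems, a symplectic basis keeps the reduced model Hamiltonian [4]. The complex SVD (cSVD) gives the best such basis with orthonormal columns [5], but it is expensive for large snapshot sets.

Herkert, Buchfink, Haasdonk, Rettberg and Fehr introduced the rcSVD to lower this cost [2]. They proved in [1] that it is quasi-optimal if
$$l\ge4\big(\sqrt k+\sqrt{8\log(kn)}\big)^2\log k .$$
In their experiments this choice can cost more than the cSVD itself, while $l=k+5$ with a few power iterations is fast and accurate. They point out that no probabilistic bound covers this practical regime. The one-pass variant [3] changes the data access and relies on existing bounds for the sketched range.

The missing ingredient is a lower bound for the smallest singular value of a nearly square Fourier sketch. Matrix concentration gives one for $l\gtrsim k\log k$ [6, 7]. The logarithm was recently removed for a Hadamard transform with two rounds of randomization [9] and for sparse sketches with logarithmic sparsity [10]. These are subspace embedding theorems, which need oversampling proportional to $k$. For bounded $p$, sharp estimates are known for matrices with independent entries [12, 13], and a Fourier sketch lacks this independence.

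We analyze the rcSVD with the snapshots in random order. Such a permutation is a common part of trigonometric sketches [8]; see also [11]. It costs no arithmetic and does not change the cSVD. Our key contributions, all for $l\le n^{1-\gamma}$ and sufficiently large $n$, are:

1. We prove the Gaussian-order bound $c(p+1)/l$ for the smallest singular value on every fixed subspace and for every $p\ge0$ (Theorem 1).
2. We deduce an error bound for the rcSVD that holds for every oversampling parameter (Theorem 2).
3. We show that logarithmically many power iterations give a nearly optimal ortho-symplectic basis, without oversampling or a spectral gap (Theorem 3).

Theorem 1 includes random square submatrices of the Fourier matrix. Tropp [14] proposed studying the smallest singular value of random Fourier submatrices, and we know of no earlier bound of this order in the square case. Contiguous submatrices can be exponentially ill-conditioned [15].

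The proof follows the strategy of Rudelson and Vershynin [12], which separates compressible vectors and then compares each row with the others. The main new step is an anti-concentration estimate that holds simultaneously for all incompressible vectors of a subspace. It replaces the independence of the entries.

Section 2 introduces the method and Section 3 proves the singular value bound. Sections 4 and 5 derive the error bounds. Section 6 shows that the shuffle is needed, and Section 7 concludes.

## 2 Structure-Preserving MOR

### 2.1 Hamiltonian systems and the complex SVD

Consider $\dot x=\mathbb J_{2N}\nabla\mathcal H(x)$, where $\mathbb J_{2N}$ is the canonical Poisson matrix. A basis $W\in\mathbb R^{2N\times2k}$ is *ortho-symplectic* if $W^T\mathbb J_{2N}W=\mathbb J_{2k}$ and $W^TW=I$. These bases are exactly the matrices
$$\mathcal A(U)=\begin{pmatrix}\operatorname{Re}U&-\operatorname{Im}U\\ \operatorname{Im}U&\operatorname{Re}U\end{pmatrix},\qquad U\in\mathbb C^{N\times k},\quad U^*U=I .$$
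For snapshots $X_s=[Q_s;P_s]\in\mathbb R^{2N\times n}$, put $X_c=Q_s+\mathrm iP_s$. The projection error satisfies [1]
$$\|X_s-\mathcal A(U)\mathcal A(U)^TX_s\|_F=\|X_c-UU^*X_c\|_F. \tag{1}$$
Let $X_c=\sum_j\sigma_ju_jv_j^*$ be an SVD with non-increasing singular values. The cSVD chooses $U=[u_1,\dots,u_k]$ and attains the minimal error $e_{\rm cSVD}=(\sum_{j>k}\sigma_j^2)^{1/2}$.

### 2.2 The randomized complex SVD with shuffled snapshots

**Definition 1.** Let $\zeta=e^{2\pi\mathrm i/n}$. Draw, independently of each other,

- independent phases $d_1,\dots,d_n$, uniform on the unit circle,
- a uniformly random enumeration $s_1,\dots,s_n$ of $\mathbb Z_n$,
- elements $t_1,\dots,t_l$ of $\mathbb Z_n$, uniformly without replacement.

The *shuffled SRFT* $\Omega\in\mathbb C^{n\times l}$ has entries $\Omega_{ij}=l^{-1/2}\,\overline{d_i\zeta^{s_it_j}}$.

In matrix form, $\Omega=\sqrt{n/l}\,D\Pi FR$ with a random permutation matrix $\Pi$. Using it is equivalent in distribution to shuffling the snapshots and applying the SRFT of [1].

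**Algorithm 1** (rcSVD [1], with shuffling). The input is $X_s$ and integers $k\ge1$, $p,q\ge0$, with $l=k+p\le\min(N,n)$.

1. Draw $\Omega$ and form $Y=X_c(X_c^*X_c)^q\Omega$.
2. Compute the left factor $U_Y$ of a thin SVD of $Y$.
3. Let $U_B$ contain the $k$ leading left singular vectors of $U_Y^*X_c$.
4. Return $\mathcal A(U_YU_B)$.

We write $e_{\rm rcSVD}$ for the resulting error (1). Step 3 is optimal within the range of $U_Y$ [1, 23]. Hence
$$e_{\rm rcSVD}\le\|X_c-Z\|_F\quad\text{if }\operatorname{rank}Z\le k\text{ and }\operatorname{range}Z\subset\operatorname{range}Y. \tag{2}$$

## 3 The smallest singular value of the shuffled SRFT

### 3.1 Notation and recalled results

Fix $\gamma\in(0,1)$. Throughout this section, $1\le k\le l\le n^{1-\gamma}$, and $V\in\mathbb C^{n\times k}$ is a fixed matrix with orthonormal columns. Its rows are $V_i$. The numbers $\theta_i=|V_i|^2$ lie in $[0,1]$ and sum to $k$. All constants may depend on $\gamma$. Constants, $o(1)$ terms and thresholds for "large $n$" never depend on $k$, $l$ or $V$.

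Vector norms are written $|\cdot|$ (Euclidean), $|\cdot|_1$ and $|\cdot|_\infty$. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. For functions on $\mathbb Z_n$, put $\|f\|_r^r=\frac1n\sum_t|f(t)|^r$. The letter $h$ denotes an independent standard complex Gaussian vector.

For $x\in\mathbb C^n$ and $u\in\mathbb C^l$, define
$$f_x(t)=\sum_i d_ix_i\zeta^{s_it},\qquad g_u(s)=\sum_j\bar u_j\zeta^{st_j}.$$
Then $\|f_x\|_2=|x|$ and $\|g_u\|_2=|u|$. Define row vectors $a(t)$ by $a(t)y=f_{Vy}(t)$, so that
$$\frac1n\sum_ta(t)^*a(t)=I_k. \tag{3}$$
For $T\subset\mathbb Z_n$, let $A_T$ have the rows $a(t)$, $t\in T$. We study $A=\sqrt l\,\Omega^*V$, whose rows are $a_j=a(t_j)$.

We use four known results.

**(T1) Bourgain's theorem [16, 17].** For $r>2$ there is $K_r$ with the following property. With probability at least $1/2$, a uniformly random set $S\subset\mathbb Z_n$ of size $\lfloor n^{2/r}\rfloor$ satisfies $\|f\|_r\le K_r\|f\|_2$ for all $f(t)=\sum_{s\in S}w_s\zeta^{st}$.

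**(T2) Dual Sudakov inequality [18].** For a seminorm $\nu$ on $\mathbb C^k$, every subset of the Euclidean unit ball contains an $\varepsilon$-net for $\nu$ of size at most $\exp(C(\mathbb E\nu(h))^2/\varepsilon^2)$.

**(T3) Concentration.** An $L$-Lipschitz real function of independent uniform phases deviates from its mean by more than $\tau$ with probability at most $2e^{-c\tau^2/L^2}$. This follows from Gaussian concentration [18], since a uniform phase is a Lipschitz image of a Gaussian variable.

**(T4) Hoeffding's comparison [19].** The mean of a convex function of a sum of vectors sampled without replacement is at most the corresponding mean with replacement. In particular, the Chernoff and Hoeffding bounds remain valid without replacement.

### 3.2 Spread functions

Call a function on $\mathbb Z_n$ *$\alpha$-spread* if its modulus lies in $[1/2,1/\alpha]$ at no fewer than $\alpha n$ points.

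**Lemma 1.** There is $\alpha=\alpha(\gamma)>0$ such that, with probability $1-o(1)$:

(a) $f_{Vy}$ is $\alpha$-spread for every unit vector $y$;

(b) $g_u$ is $\alpha$-spread for every unit vector $u$.

*Proof.* Define $r\in(2,4)$ by $2/r=1-\gamma/8$. It suffices to bound the $L^r$ norms by a constant $K$. Indeed, $\|f\|_2=1$ and $\|f\|_r\le K$ imply
$$1\le\tfrac14+\tfrac{b^2}{n}\#\{t:\tfrac12\le|f(t)|\le b\}+K^rb^{2-r}.$$
Choose $b\ge1$ so that the last term is at most $1/4$, and put $\alpha=1/(2b^2)$.

A uniformly random set of any given size at most $n^{1-\gamma/2}$ has the property in (T1) with probability $1-o(1)$. To see this, take $M=\lfloor n^{3\gamma/8}\rfloor$ independent copies and complete their union to a uniform set of size $\lfloor n^{2/r}\rfloor$. The property passes to subsets, so its probability for one copy is at least $2^{-1/M}$.

This proves (b). It also bounds $\|f_{(Vy)_H}\|_r$ by $K_r$ for $H=\{i:\theta_i\ge n^{-\gamma/2}\}$, because $|H|\le n^{1-\gamma/2}$.

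It remains to treat $\mathcal B=\{(Vy)_{H^c}:|y|\le1\}$. Put $\mu_j=n^{-\gamma/4-j\gamma/8}$ for $0\le j\le j_*=\lceil8/\gamma\rceil$. We have $\mathbb E|(Vh)_{H^c}|_\infty\le Cn^{-\gamma/4}\sqrt{\log n}$. By (T2), $\mathcal B$ contains $\mu_j$-nets $\mathcal N_j$ in the maximum norm with
$$\mathcal N_0=\{0\},\qquad \log|\mathcal N_j|\le Cn^{-\gamma/2}\mu_j^{-2}\log n .$$

Consider $w\in\mathcal N_j-\mathcal N_{j-1}$ with $|w|_\infty\le2\mu_{j-1}$. Since $|w|\le2$, the fourth moment gives $\mathbb E_D\|f_w\|_r\le3$. Since $\|f\|_r\le n^{\gamma/16}\|f\|_2$, this norm is $2n^{\gamma/16}\mu_{j-1}$-Lipschitz in the phases. By (T3),
$$\mathbb P(\|f_w\|_r>4)\le2\exp(-cn^{-3\gamma/8}\mu_j^{-2}).$$
The sum of these probabilities over all $w$ and $j$ is $o(1)$.

Every $z\in\mathcal B$ is a sum of $j_*$ such differences and a remainder with entries of modulus at most $1/n$. Thus $\|f_z\|_r\le4j_*+1$. ∎

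**Lemma 2.** Fix $D$ and $\Pi$. If $T$ is a uniform set of size $m$ and $B$ is positive definite, then
$$\mathbb E\sup_{y^*By\le1}\Big|\,|A_Ty|_1-m\|f_{Vy}\|_1\Big|\le C\sqrt{m\operatorname{tr}B^{-1}}.$$

*Proof.* By (T4), we may sample with replacement. We have $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm i\varphi}z)|\,d\varphi$, and the ellipsoid is invariant under phases. It therefore suffices to treat absolute values of real parts.

Symmetrization and contraction [18] bound the expectation by $C\,\mathbb E|\sum_{j\le m}\epsilon_ja(t_j)B^{-1/2}|$, with independent signs $\epsilon_j$. By (3), the second moment of this sum is $m\operatorname{tr}B^{-1}$. ∎

### 3.3 Compressible vectors

For $\kappa,\rho\in(0,1/2)$, call a unit vector $y$ *$(\kappa,\rho)$-compressible* if $Vy$ is within distance $\rho$ of a vector with at most $\kappa k$ nonzero entries. The next two lemmas keep such concentrated vectors away from the right and left kernels.

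**Lemma 3.** For every $\eta\in(0,1)$ there are $\kappa,\rho$ with the following property. Fix $D,\Pi$ satisfying Lemma 1(a), and let $T$ be a uniform set of size $m\ge k-1$. With probability at least $1-\eta$, every $(\kappa,\rho)$-compressible $y$ satisfies $|A_Ty|\ge\alpha\sqrt m/8$.

*Proof.* If $\kappa k<1$, there are no compressible vectors. We may therefore assume $m\ge k/2\ge1/(2\kappa)$.

Let $\nu(y)$ be the Euclidean norm of the $2\lfloor\kappa k\rfloor$ largest entries of $Vy$. With $\tau=\log(1/\kappa)$,
$$\mathbb E\nu(h)^2\le2\kappa k\tau+\sum_i\mathbb E(|V_ih|^2-\tau)_+\le2\kappa k\tau+ke^{-\tau}\le2\kappa k\log(e/\kappa).$$
Two compressible vectors satisfy $|y-y'|\le\nu(y-y')+2\rho$. By (T2), the compressible vectors have a Euclidean $3\rho$-net $\mathcal N$ with
$$\log|\mathcal N|\le C\rho^{-2}\kappa k\log(e/\kappa).$$

For each $y\in\mathcal N$, Hoeffding's bound gives $|A_Ty|_1\ge\alpha m/4$, except with probability $e^{-\alpha^2m/2}$. Lemma 2 with $B=I$ and Markov's inequality give $|A_Tz|_1\le Cm|z|/\eta$ for all $z$, except with probability $\eta/2$.

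Choose $\rho$ so that $3C\rho/\eta\le\alpha/8$. Then choose $\kappa$ so small that $\log|\mathcal N|\le\alpha^2m/4$ and $e^{-\alpha^2/(8\kappa)}\le\eta/2$. A union bound yields $|A_Ty|_1\ge\alpha m/8$ for all compressible $y$. Cauchy–Schwarz finishes the proof. ∎

The next proof uses the random rounding method of Livshyts [20].

**Lemma 4.** For every $\eta\in(0,1)$ there are $\beta,c_1\in(0,1)$ such that the following holds for large $n$ and $l\le2k$. With probability at least $1-\eta$, every unit vector $u$ with $|u|_1\le\beta\sqrt l$ satisfies $|A^*u|\ge c_1\sqrt l$.

*Proof.* We may assume $l\ge\beta^{-2}$, since otherwise no such $u$ exists. Fix $t_1,\dots,t_l$ satisfying Lemma 1(b).

For a fixed unit vector $u$,
$$u^*A=\sum_id_ig_u(s_i)V_i .$$
The set $I=\{i:1/2\le|g_u(s_i)|\le1/\alpha\}$ is uniformly random of a fixed size at least $\alpha n$. By Chernoff's bound, $\sum_{i\in I}\theta_i\ge\alpha k/2$, except with probability $e^{-\alpha k/8}$.

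Condition on such a permutation and on the phases outside $I$. Then $|A^*u|$ is $\alpha^{-1}$-Lipschitz in the remaining phases and has second moment at least $\alpha k/8$. By (T3) its variance is at most $C\alpha^{-2}$. A second use of (T3) gives
$$\mathbb P(|A^*u|<c_2\sqrt l)\le Ce^{-c_2l}, \tag{4}$$
where $c_2$ and $C$ depend only on $\gamma$.

Since $\mathbb E\|A\|_F^2=lk$, we have $\|A\|_F^2\le3l^2/\eta$, except with probability $\eta/3$.

Now let $u$ be as in the lemma. Round its real and imaginary parts, independently and without bias, to neighbouring multiples of $\varepsilon/\sqrt l$. The result $\tilde u$ satisfies
$$\mathbb E|\tilde u-u|^2\le\varepsilon^2,\qquad \mathbb E|A^*(\tilde u-u)|^2\le3\varepsilon^2l/\eta,$$
$$\mathbb E\big(|\operatorname{Re}\tilde u|_1+|\operatorname{Im}\tilde u|_1\big)\le2\beta\sqrt l .$$
For some outcome, each of the three quantities is at most four times its bound. Such outcomes lie in a deterministic set of at most $\binom{4l+M}{M}$ lattice points, where $M=\lfloor8\beta l/\varepsilon\rfloor$.

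Choose $\varepsilon\le1/4$ with $2\varepsilon\sqrt{3/\eta}\le c_2/4$. Then choose $\beta$ so small that this set has at most $e^{c_2l/2}$ elements and $Ce^{-c_2/(2\beta^2)}\le\eta/3$. By (4), all its elements satisfy $|A^*\tilde u|\ge c_2\sqrt l\,|\tilde u|$, except with probability $\eta/3$. Since $|\tilde u|\ge1/2$, we obtain $|A^*u|\ge c_2\sqrt l/4$. ∎

### 3.4 Anti-concentration on a whole subspace

Lemma 1 shows that $f_{Vy}$ is large on a fixed fraction of $\mathbb Z_n$. We need it to stay away from zero on nearly all of $\mathbb Z_n$. As in the central limit theorems of Salem and Zygmund [21], we use characteristic functions. Here the failure probability must be small enough for a union bound over a $k$-dimensional ball.

With $J_m$ the Bessel functions, define
$$\Phi(w)=\frac1n\sum_te^{\mathrm i\operatorname{Re}f_w(t)},\qquad \Psi(w)=\mathbb Ee^{\mathrm i\operatorname{Re}\sum_id_iw_i}=\prod_iJ_0(|w_i|).$$
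By orthogonality, both functions are $1$-Lipschitz in $w$.

**Lemma 5.** Fix $\Gamma,L\ge1$ and $\varepsilon\in(0,1)$, and let $n$ be large. Let $w\in\mathbb C^n$ and $I$ be deterministic, with $|w|\le\Gamma$, $|I|\le k$ and $|w_i|\le\Gamma/\sqrt k$ for $i\notin I$. Then
$$\mathbb P\big(|\Phi(w)|>|\Psi(w_{I^c})|+\varepsilon\big)\le e^{-Lk}.$$

*Proof.* We reveal the frequencies one at a time and reject those that correlate with the earlier terms. At the end, Parseval's identity lets us restore the rejected terms.

*Preparation.* Set to zero the $\lceil n^{1-\gamma/4}\rceil$ smallest entries of $w$ outside $I$. Their Euclidean norm is $o(1)$, so this costs at most $\varepsilon/4$ in the claimed inequality. Their frequencies will never be revealed.

Relabel the other indices outside $I$ as $1,\dots,M$. First reveal $(s_i,d_i)$ for $i\in I$, and put $G_0=e^{\mathrm i\operatorname{Re}f_{w_I}}$.

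*One step.* Suppose that $G_{i-1}$ has been constructed and $|G_{i-1}|\le1$. Write $\widehat G(s)=\frac1n\sum_tG(t)\zeta^{st}$, and put
$$b_i(s)=\sum_{m\ne0}\frac{\Gamma^{|m|-1}}{|m|!}\,|\widehat G_{i-1}(ms)|.$$
The map $s\mapsto ms$ is at most $|m|$-to-one on $\mathbb Z_n$. Parseval's identity and the triangle inequality therefore give
$$\sum_sb_i(s)^2\le4e^{2\Gamma}.$$

Reveal $s_i$, and *reject* $i$ if $b_i(s_i)>\lambda:=n^{-1/2+\gamma/4}$. At most $4e^{2\Gamma}n^{1-\gamma/2}$ values cause rejection, and at least $n^{1-\gamma/4}$ values are still available. The conditional probability of rejection is thus at most
$$\omega:=4e^{2\Gamma}n^{-\gamma/4}.$$
Now reveal $d_i$ and set
$$G_i(t)=G_{i-1}(t)\cdot\begin{cases}J_0(|w_i|)&\text{if $i$ is rejected},\\ e^{\mathrm i\operatorname{Re}(d_iw_i\zeta^{s_it})}&\text{otherwise.}\end{cases}$$

*Accepted indices.* Put $\Delta_i=\widehat G_i(0)-J_0(|w_i|)\widehat G_{i-1}(0)$. This vanishes if $i$ is rejected. Otherwise, the expansion $e^{\mathrm i\tau\cos\varphi}=\sum_m\mathrm i^mJ_m(\tau)e^{\mathrm im\varphi}$ gives
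$$\Delta_i=\sum_{m\neq0}\mathrm i^mJ_m(|w_i|)\,d_i^me^{\mathrm im\arg w_i}\,\widehat G_{i-1}(ms_i).$$
Rejection does not depend on $d_i$, so the $\Delta_i$ are martingale differences. The bound $|J_m(\tau)|\le\tau^{|m|}/|m|!$ gives $|\Delta_i|\le\lambda|w_i|$. Moreover,
$$\widehat G_M(0)=\Psi(w_{I^c})\widehat G_0(0)+\sum_{i=1}^M\Delta_i\prod_{j=i+1}^MJ_0(|w_j|).$$
The products are deterministic and have modulus at most one. By Azuma's inequality, the last sum has modulus at most $\varepsilon/4$, except with probability
$$4\exp\big(-\varepsilon^2n^{1-\gamma/2}/(64\Gamma^2)\big). \tag{5}$$

*Rejected indices.* Let $E$ be the set of rejected indices. Then $\widehat G_M(0)=\Phi(w-w_E)\Psi(w_E)$, so
$$|\widehat G_M(0)-\Phi(w)|\le2|w_E|.$$
The numbers $c_i=k|w_i|^2/\Gamma^2$, $i\le M$, lie in $[0,1]$ and sum to at most $k$. For $\omega<1$, convexity gives
$$\mathbb E\big[\omega^{-c_i1_{i\in E}}\mid\text{past}\big]\le1+\omega(\omega^{-c_i}-1)\le e^{c_i}.$$
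By Markov's inequality,
$$\mathbb P(|w_E|>\varepsilon/4)\le e^k\,\omega^{\varepsilon^2k/(16\Gamma^2)}. \tag{6}$$
Since $k\le n^{1-\gamma}$ and $\omega\to0$, the sum of (5) and (6) is at most $e^{-Lk}$ for large $n$. Outside these two events the errors add up to at most $\varepsilon$. ∎

**Proposition 1.** For $\kappa,\rho,\eta\in(0,1/2)$ there is $\xi>0$ such that the following holds for large $n$. With probability at least $1-\eta$, every unit vector $y$ that is not $(\kappa,\rho)$-compressible satisfies
$$\#\{t:|f_{Vy}(t)|\le\xi\}\le\eta n .$$

*Proof.* There is an absolute $c\in(0,1)$ with $|J_0(\tau)|\le(1+c\tau^2)^{-1/4}$. This follows from $J_0(\tau)=1-\tau^2/4+O(\tau^4)$, from $|J_0(\tau)|<1$ for $\tau>0$, and from $J_0(\tau)=O(\tau^{-1/2})$. Multiplying these bounds gives $|\Psi(w)|\le(1+c|w|^2)^{-1/4}$.

Put $\psi(\tau)=(1+c\rho^2\tau^2)^{-1/4}$ and $\varepsilon=\eta/24$. Choose $\Gamma\ge1$ with $\frac4\Gamma\int_0^\Gamma\psi\le\eta/2$.

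Let $\mathcal W$ consist of the vectors $\tau Vy$ with $0\le\tau\le\Gamma$ and $y$ as in the proposition. For $w\in\mathcal W$, let $I$ index its $\lfloor\kappa k\rfloor$ largest entries. Then
$$|w_{I^c}|_\infty\le\Gamma/\sqrt{\kappa k},\qquad |w_{I^c}|\ge\rho|w|.$$

The set $\mathcal W$ contains an $\varepsilon$-net of size at most $(3\Gamma/\varepsilon)^{2k}$. Apply Lemma 5 to each net point, with $\Gamma/\sqrt\kappa$ in place of $\Gamma$ and $L=2\log(3\Gamma/\varepsilon)+\log(1/\eta)$. Both $\Phi$ and $\psi$ are $1$-Lipschitz. With probability at least $1-\eta$, therefore,
$$|\Phi(w)|\le\psi(|w|)+3\varepsilon\qquad\text{for all }w\in\mathcal W.$$

The Fejér kernel $\frac1\Gamma\int_{-\Gamma}^\Gamma(1-|\tau|/\Gamma)e^{\mathrm i\tau v}d\tau$ is nonnegative, and it is at least $1/2$ for $|v|\le1/\Gamma$. Averaging it over the values $v=\operatorname{Re}f_{Vy}(t)$ gives
$$\frac1n\#\{t:|f_{Vy}(t)|\le1/\Gamma\}\le\frac4\Gamma\int_0^\Gamma|\Phi(\tau Vy)|\,d\tau\le\eta .$$
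Take $\xi=1/\Gamma$. ∎

Let $A_{(j)}$ denote $A$ without its $j$-th row.

**Proposition 2.** For every $\eta\in(0,1)$ there is $\xi>0$ such that the following holds for large $n$. If the unit vector $y$ depends only on $A_{(j)}$ and on randomness independent of $\Omega$, then
$$\mathbb P\big(|A_{(j)}y|\le\xi\sqrt l\ \text{ and }\ |a_jy|\le\xi\big)\le\eta. \tag{7}$$

*Proof.* Apply Lemma 3 and then Proposition 1, each with $\eta/5$, and decrease $\xi$ below $\alpha/12$. Outside an event of probability $2\eta/5+o(1)$, the conclusion of Proposition 1 holds and the first inequality in (7) forces $y$ to be incompressible. This event does not involve $t_j$.

Given all other variables, $t_j$ is uniform on at least $n/2$ values. For incompressible $y$, the second inequality thus has conditional probability at most $2\eta/5$. ∎

### 3.5 The main estimate

**Theorem 1.** For $\gamma,\delta\in(0,1)$ there are $c_0>0$ and $n_0$, depending only on $\gamma$ and $\delta$, with the following property. Let $n\ge n_0$ and $1\le k\le l\le n^{1-\gamma}$. For every fixed $V\in\mathbb C^{n\times k}$ with orthonormal columns, the shuffled SRFT satisfies
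$$\mathbb P\Big(\sigma_k(V^*\Omega)\ge c_0\,\frac{l-k+1}{l}\Big)\ge1-\delta .$$

*Proof.* Put $p=l-k$. We must show $\sigma_k(A)\ge c_0(p+1)/\sqrt l$. We use the following consequence of Cauchy–Schwarz for unit vectors $u\in\mathbb C^l$:
$$|u|_1\ge b\sqrt l\quad\Longrightarrow\quad\#\{j:|u_j|\ge b/(2\sqrt l)\}\ge b^2l/4. \tag{8}$$

Take $\beta$ and $c_1$ from Lemma 4 with failure probability $\delta/2$. For $l\le2k$, let $\mathcal E$ be the event in that lemma. Then take $\xi$ from Proposition 2 with $\eta=\beta^2\delta/512$.

*Step 1: $p=0$.* Fix $0<c<\min(c_1,\beta\xi/2)$. For each $j$, choose a unit vector $y_j\in\ker A_{(j)}$ as a measurable function of $A_{(j)}$.

Suppose that $\mathcal E$ holds and $\sigma_k(A)\le c/\sqrt k$. Some unit vector $u$ then has $|A^*u|\le c/\sqrt k$, and $\mathcal E$ forces $|u|_1>\beta\sqrt k$. We also have
$$|u_j|\,|a_jy_j|=|u^*Ay_j|\le c/\sqrt k .$$
By (8), the event in (7) occurs for at least $\beta^2k/4$ indices. By Markov's inequality, this has probability at most $4\eta/\beta^2$. Hence $\sigma_k(A)>c/\sqrt k$ with probability at least $1-\delta$.

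*Step 2: a trace bound for $1\le p\le k$.* With $M=1024/(\beta\xi)^2$, we claim that
$$\mathbb P\big(\operatorname{tr}(A^*A)^{-1}>Ml/p\big)\le\delta, \tag{9}$$
where the trace is infinite if $A^*A$ is singular. We use the leave-one-out relation between this trace and leverage scores; compare [22].

Fix $\lambda>0$ and put $B_j=A_{(j)}^*A_{(j)}+\lambda I$. Let $Q$ be the orthogonal projector onto $\ker A^*$. Its rank $m$ is at least $p$. The Sherman–Morrison formula gives
$$\frac1{1+a_jB_j^{-1}a_j^*}=\big(I-A(A^*A+\lambda I)^{-1}A^*\big)_{jj}\ge Q_{jj}.$$
On $\mathcal E$,
$$\sum_j\sqrt{Q_{jj}}\ge\mathbb E_h|Qh|_1\ge\beta\sqrt l\,\mathbb E_h|Qh|\ge\tfrac\beta2\sqrt{lm}.$$
Apply (8) to the unit vector $(\sqrt{Q_{jj}/m})_j$. We find at least $\beta^2l/16$ indices with
$$a_jB_j^{-1}a_j^*\le16l/(\beta^2p). \tag{10}$$

Suppose in addition that $\operatorname{tr}(A^*A+\lambda I)^{-1}>Ml/p$. Then $\operatorname{tr}B_j^{-1}>Ml/p$ for every $j$. Put $z_j=B_j^{-1/2}h$, now with $h\in\mathbb C^k$, and $y_j=z_j/|z_j|$.

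By the Paley–Zygmund inequality, $|z_j|^2\ge Ml/(2p)$ with probability at least $1/8$ over $h$. For an index satisfying (10), each of the inequalities
$$|A_{(j)}z_j|^2\le32k,\qquad |a_jz_j|^2\le512\,l/(\beta^2p)$$
fails with probability at most $1/32$. Thus $y_j$ satisfies the event in (7) with probability at least $1/16$ over $h$.

Averaging (7) over $j$ gives
$$\frac{\beta^2}{256}\,\mathbb P\big(\mathcal E,\ \operatorname{tr}(A^*A+\lambda I)^{-1}>Ml/p\big)\le\eta .$$
Letting $\lambda\downarrow0$ proves (9).

*Step 3: arbitrary $p$.* Adding rows cannot decrease $\sigma_k(A)$, so Step 1 covers $p\le1$. For $p\ge2$, put $p_1=\min(k,\lfloor p/2\rfloor)$ and $p_2=p-p_1\ge p/2$.

Draw independent uniform sets $T_1,T_2$ of sizes $k+p_1$ and $p_2$. Complete their union randomly to a set of size $l$. This set is uniform, so we may use it to define $A$.

Put $B=A_{T_1}^*A_{T_1}$. By (9), $\operatorname{tr}B^{-1}\le6Ml/p$, except with probability $\delta$. Condition on $D,\Pi,T_1$ for which this bound and Lemma 1(a) hold.

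Apply Lemma 2 to $T_2$ and $B/\mu$, where $\mu=c'p_2p/l$ and $c'=c'(\gamma,\delta)$ is small. Except with probability $\delta$, every unit vector with $y^*By\le\mu$ satisfies
$$|A_{T_2}y|_1\ge\frac{\alpha p_2}2-\frac C\delta\sqrt{p_2\mu\operatorname{tr}B^{-1}}\ge\frac{\alpha p_2}4 .$$
Every unit vector therefore satisfies
$$|Ay|^2\ge\min(\mu,\alpha^2p_2/16)\ge c''p^2/l .$$
The total failure probability is $2\delta+o(1)$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

**Remark.** Take $V$ to consist of coordinate vectors. Under the same assumptions, an $l\times k$ submatrix of $(\zeta^{st})$ with independent uniform row and column sets has smallest singular value at least $c_0(l-k+1)/\sqrt l$, with probability at least $1-\delta$. This is the order $\sqrt l-\sqrt{k-1}$ known for independent entries [13]. No arithmetic condition on $n$ is needed.

## 4 Quasi-optimality in the set of ortho-symplectic matrices

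We combine Theorem 1 with the deterministic argument of [6, 23].

**Theorem 2.** For $\gamma,\delta\in(0,1)$ there are $C_0,n_0$, depending only on $\gamma$ and $\delta$, with the following property. Let $n\ge n_0$, $k\le m\le l\le\min(N,n^{1-\gamma})$ and $q\ge0$. For every fixed snapshot matrix with $\sigma_k>0$, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$e_{\rm rcSVD}^2\le e_{\rm cSVD}^2+C_0\Big(\frac l{l-m+1}\Big)^2\sum_{j>m}\Big(\frac{\sigma_j}{\sigma_k}\Big)^{4q}\sigma_j^2 .$$

*Proof.* Put $\Omega_1=[v_1,\dots,v_m]^*\Omega$. For $j>m$ and $i\le k$, put $\Theta_{ji}=v_j^*\Omega\Omega_1^\dagger e_i$. Then
$$\sum_i|\Theta_{ji}|^2\le\|\Omega_1^\dagger\|^2|\Omega^*v_j|^2,\qquad \mathbb E|\Omega^*v_j|^2=1 .$$
Apply Theorem 1 and Markov's inequality, each with failure probability $\delta/2$. For any fixed weights $w_j\ge0$, with probability at least $1-\delta$, the matrix $\Omega_1$ has full row rank and
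$$\sum_{j>m}\sum_{i\le k}w_j|\Theta_{ji}|^2\le C_0\Big(\frac l{l-m+1}\Big)^2\sum_{j>m}w_j. \tag{11}$$

On this event, the range of $Y$ contains the vectors
$$z_i=\sigma_i^{-2q-1}Y\Omega_1^\dagger e_i=u_i+\sum_{j>m}(\sigma_j/\sigma_i)^{2q+1}\Theta_{ji}u_j,\qquad i\le k. \tag{12}$$
For $Z=\sum_{i\le k}\sigma_iz_iv_i^*$, orthogonality gives
$$\|X_c-Z\|_F^2=e_{\rm cSVD}^2+\sum_{j>m}\sum_{i\le k}(\sigma_j/\sigma_i)^{4q}\sigma_j^2|\Theta_{ji}|^2 .$$
Now use (2), and (11) with $w_j=(\sigma_j/\sigma_k)^{4q}\sigma_j^2$. ∎

The index $m$ belongs to the analysis only. For $m=k$, the squared error is within a factor $1+C_0l^2/(p+1)^2$ of the optimum, independently of $n$. For $m=l$, the excess decays at least as fast as $(\sigma_{l+1}/\sigma_k)^{4q}$.

## 5 Influence of power iterations

The next bound needs no gap between singular values. As in the analysis of Gaussian sketches by Musco and Musco [24], we treat the singular values close to $\sigma_{k+1}$ separately.

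**Theorem 3.** Let $C_0,n_0$ be as in Theorem 2, with $n\ge n_0$ and $l=k+p\le\min(N,n^{1-\gamma})$. Suppose that $\varepsilon>0$ satisfies
$$\varepsilon(1+\varepsilon)^{2q}\ge C_0\,l^2/(p+1)^2 .$$
Then, for every fixed snapshot matrix, Algorithm 1 satisfies
$$e_{\rm rcSVD}\le(1+2\varepsilon)\,e_{\rm cSVD}$$
with probability at least $1-\delta$. For $\varepsilon\le1$, the choice $q\ge\varepsilon^{-1}\log(C_0k^2/\varepsilon)$ suffices for every admissible $p$, including $p=0$.

*Proof.* Put $\lambda_j=\sigma_j^2$ and $S=e_{\rm cSVD}^2$. Apply (11) with $m=k$ and $w_j=\lambda_j$. This gives
$$\sum_{j>k}\sum_{i\le k}\lambda_j|\Theta_{ji}|^2\le\varepsilon(1+\varepsilon)^{2q}S. \tag{13}$$
If $\sigma_{k+1}=0$, the full rank of $\Omega_1$ gives $\operatorname{range}Y=\operatorname{range}X_c$, and the error vanishes. Otherwise, rescale so that $\sigma_{k+1}=1$.

Let $P$ be the orthogonal projector onto the span of the vectors (12). Put $a_i=|(I-P)u_i|^2$ for $i\le k$ and $b_j=|Pu_j|^2$ for $j>k$. Since $\operatorname{tr}P=k$, we have $\sum_ia_i=\sum_jb_j$. Hence
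$$\|(I-P)X_c\|_F^2=S+\sum_{i\le k}a_i(\lambda_i-1)+\sum_{j>k}b_j(1-\lambda_j). \tag{14}$$
The Gram matrix of the $z_i$ is at least $I$, so $P\preceq\sum_iz_iz_i^*$. Together with $a_i\le|u_i-z_i|^2$, this gives
$$a_i\lambda_i\le\lambda_i^{-2q}\sum_{j>k}\lambda_j|\Theta_{ji}|^2,\qquad b_j\le\lambda_j^{2q}\sum_{i\le k}\lambda_j|\Theta_{ji}|^2 .$$

By (13), the $b_j$ with $\lambda_j<1/(1+\varepsilon)$ sum to at most $\varepsilon S$. For the other $j$, we have $b_j\le1\le(1+\varepsilon)\lambda_j$ and $1-\lambda_j\le\varepsilon\lambda_j$. Therefore
$$\sum_jb_j\le(1+2\varepsilon)S,\qquad\sum_jb_j(1-\lambda_j)\le2\varepsilon S .$$

Again by (13), the indices with $\lambda_i>1+\varepsilon$ contribute at most $\varepsilon S$ to the first sum in (14). The others contribute at most $\varepsilon\sum_ia_i\le\varepsilon(1+2\varepsilon)S$. Thus (14) is at most $(1+4\varepsilon+2\varepsilon^2)S$, and (2) proves the bound.

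The last assertion follows from $l/(p+1)\le k$ and $(1+\varepsilon)^2\ge e^\varepsilon$ for $\varepsilon\le1$. ∎

**Remark.** The conditions on $n$ concern only the transform length. If a snapshot set is too small, one can append zero columns before shuffling until $n\ge\max(n_0,l^{1/(1-\gamma)})$. This leaves the projection error of every basis unchanged.

## 6 Influence of the shuffle

The coupon collector example of [6, 7] shows that power iterations cannot replace the shuffle.

Let $N=n=k^2$ and $k\le l\le2k$, and use the unshuffled sketch $s_i=i$. Let $X_c$ be diagonal, with entry $1$ at the multiples of $k$ and a small $\tau>0$ elsewhere. Then $Y$ has rank $l$, and $e_{\rm cSVD}\le\tau k$.

Each residue class modulo $k$ is missed by $t_1,\dots,t_l$ with probability at least $e^{-2}-o(1)$ as $k\to\infty$. These events are pairwise negatively correlated. By Chebyshev's inequality, some class is missed with probability tending to one.

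The rows of $\Omega$ indexed by multiples of $k$ depend on $t_j$ only modulo $k$. When a class is missed, there is thus a unit vector $x$ supported on these rows with $x^*\Omega=0$. It follows that $x^*Y=0$ and $e_{\rm rcSVD}\ge1$ for every $q$. Hence Theorems 1–3 fail for the unshuffled SRFT.

**Remark.** Theorem 2 of [1] states a bound with the rate $(\sigma_{l+1}/\sigma_k)^{4q}$ for the unshuffled SRFT. Its proof applies the estimate $\|\Omega_1^\dagger\|\le\sqrt6$, established there for a $k\times l$ block, to an $l\times l$ block. The example above shows that a square block can be singular with probability close to one. Our Theorem 2 with $m=l$ establishes this rate for the shuffled sketch, with a different prefactor.

## 7 Conclusion and Outlook

For $l\le n^{1-\gamma}$ and sufficiently large $n$, the shuffled SRFT obeys the Gaussian-order lower bound for the smallest singular value on every fixed subspace, down to the square case. In this range, the rcSVD is nearly optimal among ortho-symplectic bases with no oversampling and logarithmically many power iterations. The same proofs apply to the randomized SVD of any complex matrix.

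The results assume exact arithmetic. The threshold $n_0$ produced by the proof is very large, so they do not certify the particular experiments of [1], which also use no shuffle. For $q=0$ and $p\le k$, our squared-error factor has order $k^2/(p+1)^2$, whereas the Gaussian factor is $1+k/(p-1)$ for $p\ge2$ [6]. Closing this difference, obtaining practical constants and allowing $l$ proportional to $n$ are left open.
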